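# A short proof of the t limit for the V-fold jackknife

Claude

*Autonomous unpublished manuscript*

**Abstract.** The jackknife has long supplied standard errors for estimators whose variance is hard to derive. Li, Ertefaie and van der Laan (2026) showed that, for an asymptotically linear estimator and a fixed number $V$ of folds, the Studentized $V$-fold jackknife statistic has a $t_{V-1}$ limit. We give a shorter proof under the same hypotheses. Taking one observation from each fold makes the vector of pseudo-values a single sample mean, up to a negligible remainder. If this vector is rotated before the limit is taken, one central limit theorem produces the ratio that defines $t_{V-1}$. The proof needs no lemma on the variance estimator and does not invoke Student's theorem for normal samples. It also covers vector-valued parameters and slower convergence rates.

## 1. Introduction

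Inference for semiparametric estimators usually requires either an influence function in computable form or many bootstrap refits. The $V$-fold jackknife requires neither. It refits the estimator $V$ times, leaving out one fold each time, and applies a one-sample $t$ procedure to the pseudo-values. The main theorem of Li, Ertefaie and van der Laan (2026, Theorem 1), cited below as LEV, justifies this for every fixed $V\ge2$.

Their proof compares the jackknife statistic with an oracle statistic built from fold averages of the influence function. It expands the variance estimator and bounds the quadratic and cross terms. It then derives a chi-squared limit for the oracle variance, in order to turn those bounds into a relative error. Finally it treats the numerator, passes to a Gaussian limit again, and quotes Student's theorem for normal samples. That theorem is itself the special case of the result in which the estimator is a Gaussian sample mean.

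This note makes two contributions. First, we prove the theorem without these steps (Theorem 1). The jackknife statistic is *exactly* of the form
$$
\frac{U_1}{\sqrt{(U_2^2+\dots+U_V^2)/(V-1)}},
$$
where $U$ is, up to $o_p(1)$, a normalized sum of i.i.d. vectors with identity covariance. The central limit theorem and the definition of $t_{V-1}$ then finish the proof. Second, we use the same representation for short proofs of LEV's recentred confidence interval (Corollary 1), diverging-$V$ theorem (Theorem 2), and vector-valued and slower-rate limits (Theorem 3).

**Table 1.** Steps used in proofs of the fixed-$V$ theorem. The mapping argument is described in Section 2.

| Step | LEV | Mapping argument | This note |
|---|---|---|---|
| Expansion of the variance estimator | Yes | No | No |
| Separate limit law for the denominator | Yes | No | No |
| Comparison with an oracle statistic | Yes | No | No |
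| Student's theorem for normal samples | Yes | Yes | No |
| Central limit theorem and continuous mapping | Twice | Once | Once |

Section 2 reviews earlier arguments, and Sections 3 and 4 set up the problem. Sections 5 and 6 state the results, and Section 7 discusses their scope. All proofs are in Appendix A.

## 2. Related Work

The jackknife and its pseudo-values go back to Quenouille (1949) and Tukey (1958). Brillinger (1964) obtained the fixed-$V$ limit for maximum likelihood estimators. In the simulation literature the procedure is called the sectioned jackknife. He and Lam (2021, Section 3) state its $t_{V-1}$ limit and sketch a reduction to the sample mean through the influence function. LEV carry out such a reduction under explicit remainder conditions.

The shortest complete proof that we know of is folklore, and we call it the *mapping argument*. One shows that the pseudo-values are asymptotically i.i.d. normal, applies the continuous mapping theorem to their $t$-statistic, and identifies the limit by Student's theorem (Student, 1908; Fisher, 1925). This reasoning underlies the cancellation method of Glynn and Iglehart (1990) and the group $t$-test of Ibragimov and Müller (2010). He and Lam (2024) similarly treat a fixed number of refits as asymptotically Gaussian data. Higgins (2026) builds jackknife $t$-statistics from linear combinations of subsample estimators, taking their joint asymptotic normality as an assumption.

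We borrow two ideas. Mapping the numerator and denominator jointly comes from the work just described. The orthogonal change of coordinates is the classical one associated with Helmert (1876), familiar from textbook proofs of Student's theorem. Our change is to apply it before the central limit theorem, where only a covariance matrix has to be checked. For diverging $V$, we split the estimator into a linear part and a remainder as in Shao and Wu (1989) and LEV.

## 3. Notation

Let $O_1,\dots,O_n$ be i.i.d. with law $P_0$, and let $\psi_0=\Psi(P_0)$ be a real parameter. The sample is split into $V\ge2$ folds of common size $k=n/V$, by a partition that is nonrandom or independent of the data. Write $O_{iv}$ for the $i$th observation in fold $v$, so that the $O_{iv}$ are again i.i.d. The empirical measures of the whole sample, of fold $v$, and of the complement of fold $v$ are $P_n$, $P^1_{n,v}$ and $P_{n,-v}$.

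The influence function $\varphi$ satisfies $E\varphi(O)=0$ and $0<\sigma^2=E\varphi(O)^2<\infty$. The remainders of the estimator $\hat\Psi$ are defined by
$$
\hat\Psi(Q)-\psi_0=Q\varphi+R(Q,P_0),\qquad Q\in\{P_n,P_{n,-1},\dots,P_{n,-V}\}. \tag{1}
$$

A ratio with zero denominator is set equal to $0$. For $u\in\mathbb R^V$ let
$$
g(u)=\frac{u_1}{\sqrt{(u_2^2+\dots+u_V^2)/(V-1)}} .
$$
By definition, $t_{V-1}$ is the law of $g(G)$ for $G\sim\mathcal N_V(0,\mathrm{Id})$.

The proof of the main theorem uses two standard facts (van der Vaart, 1998, Example 2.18 and Theorems 2.3 and 2.7).

**(CLT)** If $\xi_1,\dots,\xi_k$ are i.i.d. vectors from a fixed law with mean zero and covariance $\Gamma$, then $k^{-1/2}\sum_i\xi_i\Rightarrow\mathcal N(0,\Gamma)$ as $k\to\infty$.

**(Mapping)** Suppose $A_n\Rightarrow A$ and $B_n=A_n+o_p(1)$. If $h$ is measurable and almost surely continuous at $A$, then $h(B_n)\Rightarrow h(A)$.

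## 4. V-fold Jackknife

The pseudo-values are
$$
IC_{Jack}(v)=V\hat\Psi(P_n)-(V-1)\hat\Psi(P_{n,-v}),\qquad v=1,\dots,V .
$$
Their mean is $\hat\Psi_{Jack}$, and their sample variance is
$$
\hat S_{Jack}^2=\frac1{V-1}\sum_{v=1}^V\big(IC_{Jack}(v)-\hat\Psi_{Jack}\big)^2 .
$$

Let $Y\in\mathbb R^V$ have coordinates $Y_v=IC_{Jack}(v)-\psi_0$. Taking the $i$th observation of every fold, put
$$
X_i=\big(\varphi(O_{i1}),\dots,\varphi(O_{iV})\big)',\qquad i=1,\dots,k .
$$
These vectors are i.i.d. with mean zero and covariance $\sigma^2\,\mathrm{Id}$.

The measure $VP_n$ gives mass $1/k$ to every observation, and $(V-1)P_{n,-v}$ gives mass $1/k$ to every observation outside fold $v$. Their difference is therefore $P^1_{n,v}$, and (1) gives
$$
Y=\frac1k\sum_{i=1}^kX_i+r,\qquad r_v=VR(P_n,P_0)-(V-1)R(P_{n,-v},P_0). \tag{2}
$$

## 5. Properties of V-fold Jackknife

### 5.1. Fixed $V$ results

The following is Theorem 1 of LEV, with its hypotheses and conclusion unchanged.

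**Theorem 1.** *Let $V\ge2$ be fixed and let $n=kV\to\infty$. If $R(P_n,P_0)=o_p(n^{-1/2})$ and $\max_v|R(P_{n,-v},P_0)|=o_p(n^{-1/2})$, then*
$$
\frac{\sqrt V\,(\hat\Psi_{Jack}-\psi_0)}{\hat S_{Jack}}\ \Rightarrow\ t_{V-1}.
$$

*Proof.* Given in Appendix A. ∎

In practice the interval is centred at the full-sample estimator (LEV, Corollary 1). This changes only one coordinate in the proof.

**Corollary 1.** *Theorem 1 remains true with $\hat\Psi(P_n)$ in place of $\hat\Psi_{Jack}$ in the numerator. The interval $\hat\Psi(P_n)\pm t_{V-1,1-\alpha/2}\,\hat S_{Jack}/\sqrt V$ covers $\psi_0$ with probability tending to $1-\alpha$.*

*Proof.* Given in Appendix A. ∎

### 5.2. Diverging $V$

When $V$ grows, the question is whether $\hat\sigma^2=k\hat S^2_{Jack}$ estimates $\sigma^2$. Define
$$
d_{n,v}=R(P_n,P_0)-R(P_{n,-v},P_0),\qquad \|d_n\|_{V,2}^2=\frac1V\sum_{v=1}^V d_{n,v}^2,
$$
and
$$
T_n=\frac1n\sum_{v=1}^V\sum_{i\ne l}\varphi(O_{iv})\varphi(O_{lv}).
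$$
The next result is Theorem 2 of LEV. Their further hypotheses $V=o(n)$ and $R(P_n,P_0)=o_p(n^{-1/2})$ are not needed for it.

**Theorem 2.** *Suppose $V\to\infty$ and $\|d_n\|_{V,2}=o_p(n^{-1/2}V^{-1})$. Then*
$$
\hat\sigma^2=P_n\varphi^2+T_n+o_p(V^{-1/2}),\qquad T_n=O_p(V^{-1/2}),
$$
*and $\hat\sigma^2\to\sigma^2$ in probability. If also $E\varphi(O)^4<\infty$, then $\sqrt V(\hat\sigma^2-\sigma^2)=O_p(1)$.*

*Proof.* Given in Appendix A. ∎

## 6. Extension to Vector-Valued Parameters and Slower Convergence Rates

Now let the parameter have $m$ components. Suppose component $j$ satisfies (1) with a mean-zero influence function $\varphi_{n,j}$ that may depend on $n$. Its variance $\sigma_{n,j}^2\in(0,\infty)$ may diverge.

**Theorem 3.** *Fix $m$ and $V\ge2$, and assume the following.*

1. *For each $j$, the $V+1$ remainders of component $j$ are $o_p(\sigma_{n,j}n^{-1/2})$.*
2. *For each $j$ and $\epsilon>0$, $\sigma_{n,j}^{-2}E\big[\varphi_{n,j}^2\,\mathbf 1\{|\varphi_{n,j}|>\epsilon\sigma_{n,j}\sqrt n\}\big]\to0$.*
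3. *The correlation matrix $C_n$ of $(\varphi_{n,1}(O),\dots,\varphi_{n,m}(O))$ converges to a matrix $C$.*

*Then, with either centring, the vector of the $m$ Studentized statistics converges in distribution to*
$$
\Big(\sqrt V\,\bar Z^{(j)}\big/S_Z^{(j)}\Big)_{j=1}^m .
$$
*Here $Z_1,\dots,Z_V$ are i.i.d. $\mathcal N_m(0,C)$, and $\bar Z^{(j)}$ and $S_Z^{(j)}$ are the sample mean and standard deviation of their $j$th coordinates. Each marginal of the limit is $t_{V-1}$.*

*Proof.* Given in Appendix A. ∎

If the influence functions do not depend on $n$, conditions 2 and 3 hold automatically, and we recover Theorem 4 of LEV. If $m=1$, condition 3 holds automatically, and we recover their Theorem 7.

## 7. Discussion

The proof of Theorem 1 consists of the identity (2), one change of coordinates, and one passage to the limit. The denominator needs no separate treatment, because it is part of a function that is almost surely continuous at the limit. The unknown scale cancels because $g(cu)=g(u)$ for $c>0$.

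### 7.1. Scope and limitations

The theorems are those of LEV, apart from small relaxations, and the tools are classical. Compared with LEV's proof, ours removes both auxiliary lemmas, the oracle statistic and the appeal to Student's theorem.

Compared with the mapping argument, the saving is more modest, and consists of the appeal to Student's theorem. We keep one algebraic identity from the usual proof of that theorem, namely (3) below. Its probabilistic part, which uses rotation invariance of the normal law to find the joint law of the sample mean and variance, is replaced by the equation $HH'=\mathrm{Id}$.

We do not revisit LEV's plug-in and bias-corrected bands, or the verification of the remainder conditions for particular estimators.

## Appendix A. Proofs

### Proofs for Section 5

**Proof of Theorem 1.** Let $H$ be an orthogonal $V\times V$ matrix with first row $V^{-1/2}(1,\dots,1)$. For every $y\in\mathbb R^V$ with mean $\bar y$,
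$$
(Hy)_1=\sqrt V\,\bar y,\qquad \sum_{a=2}^V(Hy)_a^2=\|y\|^2-V\bar y^2=\sum_{v=1}^V(y_v-\bar y)^2. \tag{3}
$$
Hence the statistic in the theorem equals $g(HY)=g(U)$, where $U=\sqrt k\,HY/\sigma$. Since $V$ is fixed, the hypotheses give $\sqrt k\,r=o_p(1)$, so (2) yields
$$
U=\frac1{\sqrt k}\sum_{i=1}^k\frac{HX_i}{\sigma}+o_p(1). \tag{4}
$$
The vectors $HX_i/\sigma$ are i.i.d. with mean zero and covariance $HH'=\mathrm{Id}$. By (CLT), their normalized sum converges in distribution to $G\sim\mathcal N_V(0,\mathrm{Id})$. The function $g$ is continuous off the line $L=\{u_2=\dots=u_V=0\}$, and $P(G\in L)=0$. By (Mapping), $g(U)\Rightarrow g(G)$, whose law is $t_{V-1}$ by definition. ∎

**Proof of Corollary 1.** The first coordinate of the normalized sum in (4) is $\sqrt n\,P_n\varphi/\sigma$. By (1), equation (4) therefore still holds when $U_1$ is replaced by $\sqrt n(\hat\Psi(P_n)-\psi_0)/\sigma$. After this replacement,
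$$
g(U)=\sqrt V\big(\hat\Psi(P_n)-\psi_0\big)\big/\hat S_{Jack},
$$
and the limit is unchanged. Applying (Mapping) to the indicator of $L$ gives $P(\hat S_{Jack}=0)\to0$, so the convention for zero denominators has no effect. The coverage statement follows because $t_{V-1}$ is symmetric and has no atoms. ∎

**Proof of Theorem 2.** Let $s(y)$ be the sample standard deviation of the coordinates of $y\in\mathbb R^V$. It is $(V-1)^{-1/2}$ times the length of an orthogonal projection of $y$. Thus $s$ is a seminorm that vanishes on constant vectors, and $s(y)\le\|y\|/\sqrt{V-1}$.

Put $Z=k^{-1/2}\sum_iX_i$. By (2), $\hat\sigma=s(Z+\sqrt k\,r)$ and $r_v=R(P_n,P_0)+(V-1)d_{n,v}$. The triangle inequality gives
$$
|\hat\sigma-s(Z)|\le\sqrt k\,(V-1)\,s(d_n)\le\sqrt{n(V-1)}\;\|d_n\|_{V,2}=o_p(V^{-1/2}). \tag{5}
$$

Let $M=V^{-1}\sum_vZ_v^2$. Expanding the squares shows that $M=P_n\varphi^2+T_n$. Also
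$$
s(Z)^2-M=\frac{M-V\bar Z^2}{V-1}.
$$
Both $M$ and $V\bar Z^2$ are nonnegative with mean $\sigma^2$, so they are $O_p(1)$. Hence $s(Z)^2=M+O_p(V^{-1})=O_p(1)$, and (5) gives $\hat\sigma^2=M+o_p(V^{-1/2})$.

Finally, $T_n$ is $2/n$ times a sum of $Vk(k-1)/2$ uncorrelated products, each with mean zero and variance $\sigma^4$. So $ET_n^2\le2\sigma^4/V$ and $T_n=O_p(V^{-1/2})$. The law of large numbers for $P_n\varphi^2$ now gives consistency. With a finite fourth moment, Chebyshev's inequality gives $P_n\varphi^2-\sigma^2=O_p(n^{-1/2})$, which is $O_p(V^{-1/2})$ because $V\le n$. ∎

### Proofs for Section 6

We replace (CLT) by its Lindeberg–Feller form (van der Vaart, 1998, Proposition 2.27). In that form the law of the $\xi_i$ may depend on $k$, provided their covariance tends to $\Gamma$ and $E[\|\xi_1\|^2\mathbf 1\{\|\xi_1\|>\epsilon\sqrt k\}]\to0$ for every $\epsilon>0$.

**Proof of Theorem 3.** Form the vector $U$ of the proof of Theorem 1 for each component, with $\sigma_{n,j}$ in place of $\sigma$. Use these vectors as the columns of a $V\times m$ matrix $\mathbf U$. Let $\mathbf X_i$ be the $V\times m$ matrix with entries $\varphi_{n,j}(O_{iv})/\sigma_{n,j}$. By (2) and condition 1,
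$$
\mathbf U=\frac1{\sqrt k}\sum_{i=1}^kH\mathbf X_i+o_p(1).
$$
This also holds after the first row of $\mathbf U$ is changed as in the proof of Corollary 1.

The summands are i.i.d. with mean zero, and
$$
E\big[(H\mathbf X_1)_{aj}(H\mathbf X_1)_{bl}\big]=(HH')_{ab}\,C_n(j,l)\longrightarrow\mathbf 1\{a=b\}\,C(j,l).
$$
In the Frobenius norm, $\|H\mathbf X_1\|=\|\mathbf X_1\|$. With $p=Vm$, bounding $\|\mathbf X_1\|^2$ by $p$ times the largest squared entry gives
$$
\|\mathbf X_1\|^2\,\mathbf 1\{\|\mathbf X_1\|>\epsilon\sqrt k\}\le p\sum_{v,j}(\mathbf X_1)_{vj}^2\,\mathbf 1\big\{|(\mathbf X_1)_{vj}|>\epsilon\sqrt{k/p}\big\}.
$$
Since $k/p$ is a fixed multiple of $n$, the expectation of the right side tends to zero by condition 2. The normalized sum therefore converges in distribution to a matrix $\mathbf G$ with independent $\mathcal N_m(0,C)$ rows.

Each column of $\mathbf G$ is $\mathcal N_V(0,\mathrm{Id})$, because $C$ has unit diagonal. Applying (Mapping) with $g$ acting on each column gives joint convergence, with $t_{V-1}$ marginals. To put the limit in the stated form, let $Z_1,\dots,Z_V$ be the rows of $H'\mathbf G$. This is a centred Gaussian matrix with the same covariance as $\mathbf G$, so its rows are i.i.d. $\mathcal N_m(0,C)$. By (3), the value of $g$ on column $j$ of $\mathbf G$ is $\sqrt V\,\bar Z^{(j)}/S_Z^{(j)}$. ∎
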